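# When a gap identifies the optimal rank in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vavasis and Ye identified the optimal basis of a linear program from a gap in the sorted slacks at a central path point, provided the small slacks index a basis. Their threshold depends only on the constraint matrix. We determine how far this extends to real semidefinite programs with one block of order $n\ge 9$ and a bounded, strictly feasible region, where the slacks are eigenvalues and the goal is the optimal rank. Apart from the eigenvalue problem, a threshold depending only on the constraint operator can exist only for order 16 and 9 variables. Octonion multiplication gives such an operator, when the gap is measured relative to the spread of the two clusters. In all other dimensions, for almost every operator, the analogue of the basis hypothesis does not repair the test.

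## 1 The central path

Let $\mathbb S^n$ be the space of real symmetric matrices of order $n$ with the trace inner product, and let $N=n(n+1)/2$. We study the semidefinite program

$$\begin{array}{ll}\text{minimize}&\mathbf b^T\mathbf y\\ \text{subject to}&\mathcal A^*\mathbf y-S=C,\quad S\succeq 0,\end{array}\tag{1}$$

together with its primal

$$\begin{array}{ll}\text{maximize}&\langle C,X\rangle\\ \text{subject to}&\mathcal AX=\mathbf b,\quad X\succeq 0.\end{array}\tag{2}$$

The operator $\mathcal A:\mathbb S^n\to\mathbb R^m$ is onto, with $1\le m<N$. We write $\mathcal L$ for its nullspace and $\mathcal W=\mathcal L^\perp$ for the image of $\mathcal A^*$. The *data* are $\mathbf b\in\mathbb R^m$ and $C\in\mathbb S^n$.

We assume that the feasible set of (1) is bounded and has a point with $S\succ0$. Boundedness means that $\mathcal L$ contains a positive definite matrix, and we call such an operator *admissible*. Problem (2) is then strictly feasible too.

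Whenever both problems are strictly feasible, both have solutions, and a feasible pair is optimal exactly when $XS=0$. For each $\mu>0$ a unique feasible pair satisfies $XS=\mu I$. This is the *central path point*, and it depends continuously on the data [16]. Since $\mathcal L\perp\mathcal W$, any two feasible pairs satisfy

$$\langle \hat X,S\rangle+\langle X,\hat S\rangle=\langle X,S\rangle+\langle\hat X,\hat S\rangle. \tag{3}$$

For linear programming, Vavasis and Ye [17] proved the following. Suppose that the $j$ smallest slacks at a central path point are separated from the others by a factor exceeding $(\bar\chi_A+1)\sqrt n$, where $\bar\chi_A$ depends only on the constraint matrix $A$. If these slacks index a basis, then that basis is optimal. For $A$ in general position, a large enough gap at $j=m$ is therefore always conclusive.

In (1), the sorted slacks become the eigenvalues $s_1\le\dots\le s_n$ of $S$. The number of active constraints becomes the *optimal rank* $r^*$, the largest rank of a solution of (2). We ask whether a gap determines this one number. A large ratio $s_{j+1}/s_j$ might merely reflect a gap among the nonzero eigenvalues of an optimal solution. We therefore discount the spread within the two clusters and use

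$$\gamma_j(S)=\frac{s_{j+1}/s_j}{\max(s_j/s_1,\;s_n/s_{j+1})},\qquad 1\le j<n .$$

Call position $j$ *decisive* for $\mathcal A$ if there is a number $g$ such that, for all data, a central path point with $\gamma_j(S)>g$ implies $r^*=j$. The number $g$ may depend on $\mathcal A$ in any way. Because $\gamma_j(S)\le s_{j+1}/s_j$, our negative results also apply to the plain ratio.

In Section 3 we prove that for $n\ge9$ an admissible operator can have a decisive position only if

$$(m,j)=(N-1,\,n-1)\qquad\text{or}\qquad(n,m,j)=(16,9,1), \tag{4}$$

and that both cases occur. In the first, $S$ is subject to a single equation and (1) is an eigenvalue problem. We then show that outside (4), for almost every admissible operator, the test still fails under the analogue of the basis hypothesis, wherever that hypothesis can be met.

Earlier work on reading the optimal rank from a path uses more than the operator. The bounds of Mohammad-Nezhad and Terlaky [13] involve condition numbers of the whole instance. Sremac, Woerdeman and Wolkowicz [15] study ratios of consecutive eigenvalues in the limit along a path for a fixed instance. We know of no earlier determination of when a threshold independent of the data exists.

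## 2 The parameters $D$ and $M$

Section 3 reduces our question to whether $\mathcal L$ and $\mathcal W$ can both avoid matrices of low rank. This section supplies the tools for deciding that.

Let $D(n,q)$ be the largest dimension of a subspace of $\mathbb S^n$ whose nonzero members all have nullity less than $q$. Let
$$M(n,r)=N-D(n,n-r),$$
the least codimension of a subspace with no nonzero member of rank at most $r$. We need two known results.

**Theorem 1 ([8]; see also [9])** *If $1\le q\le n$ and $n\equiv\pm q\pmod{2^{\lceil\log_2 2q\rceil}}$, then $D(n,q)=q(q+1)/2$.*

**Theorem 2 ([1])** *For even $n$, $D(n,1)=\rho(n/2)+1$. Here $\rho$ is the Radon–Hurwitz function, which satisfies $\rho(k)\le k$, with equality only for $k=1,2,4,8$.*

Further results for $q=2$ are in [7, 8]. We need a bound without congruence conditions, and we obtain it by the method of the nonembedding theorems of Atiyah–Hirzebruch [6] and Mayer [12]. Theorems of that kind were applied to low-rank Hermitian matrices in [11]. The relevance of 2-adic valuations to the present problem was suggested in [9].

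Let $\delta(a,b)$ be the degree of the variety of complex symmetric matrices of order $a+b$ and rank at most $a$. The formula of Harris and Tu [10] can be written

$$\delta(a,b)=\prod_{1\le i\le i'\le b}\frac{a+i+i'-1}{i+i'-1}=\prod_{p=1}^{\lceil b/2\rceil}\ \prod_{k=2p-1}^{2b+1-2p}\frac{a+k}{k}. \tag{5}$$

The second form groups the pairs by $p=\min(i,b+1-i')$. Let $\nu(a,b)$ be the exponent of 2 in $\delta(a,b)$.

**Lemma 1** *For $a\ge0$ and $b\ge1$,*
$$D(2a+2b,2b)\le b(2b+1)+2\nu(a,b)+1.$$

PROOF. The case $a=0$ is trivial, so let $a\ge1$ and $h=a+b$. Suppose that $\mathcal M\subset\mathbb S^{2h}$ has no nonzero member of rank at most $2a$.

Let $G$ be the Grassmannian of oriented $2a$-planes in $\mathbb R^{2h}$, with tautological bundle $U$ and orthogonal complement $V$. The bundle $\mathrm{Sym}^2U$ injects into the trivial bundle with fiber $\mathbb S^{2h}/\mathcal M$. The quotient bundle $E$ has rank

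$$e=b(2b+1)+4ab-\dim\mathcal M .$$

The bundles $U$ and $V$ are oriented and have even rank. Hence $w_2$ vanishes for $TG=U\otimes V$, and $w_2(\mathrm{Sym}^2U)=(2a+2)w_2(U)=0$. So $G$ and $E$ are spin.

For a real bundle $F$ whose complexification has Chern roots $\pm z_i$, and possibly zeros, put $\Phi(F)=\prod\cosh(z_i/2)$. Then $\Phi(E)=\Phi(\mathrm{Sym}^2U)^{-1}$. Define

$$\Lambda=\int_G\hat A(G)\,\Phi(\mathrm{Sym}^2U)^{-1}.$$

We claim that $2^{\lfloor(e-1)/2\rfloor}\Lambda$ is an integer. By [5], $\int_G\hat A(G)\,\mathrm{ch}(\eta)$ is an integer for every complex vector bundle $\eta$ on a closed spin manifold $G$. The spinor bundle of $E$ has Chern character $2^{\lfloor e/2\rfloor}\Phi(E)$, which proves the claim for odd $e$.

For even $e$, consider the involution of $G$ that reverses the orientation of each plane. It preserves the orientation of $G$ and the Pontryagin classes of $G$ and $E$. It reverses the orientation of $E$, because $\det\mathrm{Sym}^2U=(\det U)^{2a+1}$. Thus $e>0$, and the Euler class of $E$ times any polynomial in these Pontryagin classes has integral zero. The Chern characters of the two half-spinor bundles of $E$ differ by such a product. Each of them therefore gives the integer $2^{e/2-1}\Lambda$, and the claim follows.

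We compute $\Lambda$ by localization [4] for the torus $SO(2)^h$, with weights $\xi_1,\dots,\xi_h$. Each set $K\subset\{1,\dots,h\}$ of size $a$ gives two fixed points, one for each orientation. For a suitable orientation of $G$, the Euler class of $U\otimes V$ restricts at both to $\prod_{i\in K,\,l\notin K}(\xi_i^2-\xi_l^2)$. The nonzero roots of $\mathrm{Sym}^2U$ are $\pm2\xi_i$ for $i\in K$ and $\pm\xi_i\pm\xi_{i'}$ for $i<i'$ in $K$. With $\tau_i=\sinh^2(\xi_i/2)$,

$$\sinh\frac{\xi_i+\xi_l}2\sinh\frac{\xi_i-\xi_l}2=\tau_i-\tau_l,\qquad \cosh\frac{\xi_i+\xi_{i'}}2\cosh\frac{\xi_i-\xi_{i'}}2=1+\tau_i+\tau_{i'} .$$

So $\Lambda$ is $2\cdot4^{-ab}$ times the constant term of the power series

$$\sum_K\ \prod_{i\in K,\,l\notin K}(\tau_i-\tau_l)^{-1}\prod_{i,i'\in K,\ i\le i'}(1+\tau_i+\tau_{i'})^{-1}.$$

This sum is also the localization formula, with weights $\tau_i$, for $\int c(\mathrm{Sym}^2\mathcal U^*)^{-1}$ over the Grassmannian of $a$-planes $\mathcal U$ in $\mathbb C^h$. The projective bundle of $\mathrm{Sym}^2\mathcal U$ maps birationally onto the projective variety of symmetric matrices of rank at most $a$. That integral is therefore $(-1)^{ab}\delta(a,b)$.

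Hence $\Lambda=\pm2^{1-2ab}\delta(a,b)$. The claim now gives $\lfloor(e+1)/2\rfloor\ge2ab-\nu(a,b)$, so $e\ge4ab-2\nu(a,b)-1$. ∎

**Lemma 2** *Let $1\le j<n$, $t=\lfloor j/2\rfloor$ and $h=\lceil n/2\rceil$. Then*

$$D(n,j)\le D(2h,2t+2)\le 2t^2+5t+4+(t+2)\lfloor\log_2(h+t)\rfloor. \tag{6}$$

*If $p$ is a power of two with $1\le t<p<n$, then*

$$M(n,j)\ge(2p+1)\min(t,\,n-p). \tag{7}$$

*Finally, $M(n+1,j+1)\ge M(n,j)+1$.*

PROOF. Appending a zero row and column raises nullity by one. This gives the first inequality in (6).

Each inner product in the second form of (5) is a ratio of two equally long runs of consecutive positive integers, none exceeding $a+2b-1$. For each power of two, the numbers of its multiples in the two runs differ by at most one. Thus
$$\nu(a,b)\le\lceil b/2\rceil\,\lfloor\log_2(a+2b-1)\rfloor.$$
Lemma 1 with $b=t+1$ and $a=h-b$ completes (6).

The function $M$ is nondecreasing in its second argument. It is nondecreasing in its first as well, as one sees by intersecting with $\mathbb S^n\subset\mathbb S^{n+1}$. For $u=\min(t,n-p)$, Theorem 1 with order $p+u$ and $q=p-u$ gives $M(p+u,2u)=u(2p+1)$. This proves (7).

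For the last statement, take a subspace of codimension $c$ in $\mathbb S^{n+1}$ with no nonzero member of rank at most $j+1$. Its members of the form $\mathrm{diag}(Y,\eta)$, with $Y\in\mathbb S^n$, make up a space of dimension at least $N+1-c$. Each nonzero one has $\operatorname{rank}Y>j$. The matrices $Y$ therefore form a space of the same dimension, and $M(n,j)\le c-1$. ∎

**Lemma 3** *If $n\ge9$ and $2\le j\le n/2$, then $D(n,j)<M(n,j)$.*

PROOF. Keep $t$ and $h$ from Lemma 2, so that $1\le t\le n/4$.

*Case $n\ge41$.* Let $p$ be the largest power of two not exceeding $n-t$. Then $2p\ge n-t+1$, and (7) gives $M(n,j)\ge t(n-t+2)$. Also $\lfloor\log_2(h+t)\rfloor\le\lfloor\log_2n\rfloor\le n/8$. By (6), it suffices that

$$3t^2+3t+4+(t+2)n/8-nt<0 .$$

The left side is convex in $t$. It equals $10-5n/8$ at $t=1$ and $n+4-n^2/32$ at $t=n/4$. Both values are negative.

*Case $19\le n\le40$.* Here $t\le10$ and $h+t\le30$, so
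$$D(n,j)\le2t^2+9t+12<33t.$$
Inequality (7) with $p=16$ finishes the proof unless $t>n-16$. That happens only for $(n,t)=(19,4)$ and $(20,5)$, where the comparisons are $80<99$ and $107<132$.

*Case $9\le n\le18$.* The table gives the bound of Lemma 1 on $D(2h,2t+2)$. The value of $\delta(h-t-1,t+1)$, computed from (5), is in parentheses.

| | $h=5$ | $h=6$ | $h=7$ | $h=8$ | $h=9$ |
|---|---|---|---|---|---|
| $t=1$ | 15 (20) | 11 (35) | 17 (56) | 15 (84) | 17 (120) |
| $t=2$ | 22 (35) | 30 (112) | 24 (294) | 32 (672) | 24 (1386) |
| $t=3$ | | 39 (126) | 47 (672) | 41 (2772) | 47 (9504) |
| $t=4$ | | | | 70 (4224) | 58 (28314) |

Inequality (7) with $p=8$ gives $M(n,j)\ge17t$, except when $(n,j)=(9,4)$. In that case the entry 22 bounds both $D(9,4)$ and $D(9,5)$, so $M(9,4)\ge45-22>D(9,4)$.

Only three entries fail to be smaller than $17t$.

- For $(h,t)=(7,1)$, Theorem 1 gives $D(13,2)\le D(13,3)=6$ and $D(14,2)=3$. For the remaining pair, $M(14,3)\ge M(13,2)+1\ge18$.
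- For $(h,t)=(9,1)$, inequality (7) with $p=16$ gives $M(n,j)\ge33$.
- For $(h,t)=(8,4)$, the only pair is $(n,j)=(16,8)$, and the row $t=3$ gives $D(16,8)\le41<68$. ∎

The last lemma treats $j=1$. It uses the bundle of positive eigenspaces, a standard device in the topology of quadratic maps [2].

**Lemma 4** *Let $\mathcal M\subset\mathbb S^n$ be a subspace of dimension $m\ge2$. Suppose that its nonzero members are nonsingular and that $\mathcal M^\perp$ has no member of rank one. Then $n\in\{2,4,8,16\}$ and $m=n/2+1$.*

PROOF. The unit sphere of $\mathcal M$ is connected, so inertia is constant on it. Comparing $W$ with $-W$ shows that $n$ is even and that the positive eigenspaces form a bundle of rank $n/2$ over this sphere.

Suppose $m\le n/2$. The rank of the bundle then exceeds the dimension of the sphere, so there is a nowhere zero section $\mathbf v(W)$. Let $Q(\mathbf v)$ be the orthogonal projection of $\mathbf v\mathbf v^T$ onto $\mathcal M$. By hypothesis, $Q(\mathbf v)\ne0$ for $\mathbf v\ne\mathbf 0$.

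Since $\langle W,Q(\mathbf v(W))\rangle>0$, the map $W\mapsto Q(\mathbf v(W))$ is homotopic in $\mathcal M\setminus\{0\}$ to the inclusion of the sphere. But it factors through $\mathbb R^n\setminus\{\mathbf 0\}$, and $m<n$, so it is null-homotopic. This contradiction shows that $m\ge n/2+1$. Theorem 2 now gives the result. ∎

## 3 The main results

For a subspace $U\subset\mathbb R^n$, let $P_U$ be its orthogonal projector and $\mathbb S(U)$ the space of symmetric matrices with range in $U$. Call $U$

- *independent* if $\mathcal L\cap\mathbb S(U)=\{0\}$;
- *spanning* if $\mathcal W\cap\mathbb S(U^\perp)=\{0\}$;
- *basic* if it is both.

These are the nondegeneracy conditions of [3], and they correspond to the hypotheses on the small slacks in [17]. By orthogonality, $U$ is independent exactly when every quadratic form on $U$ is the restriction of a member of $\mathcal W$.

We write $U_j(S)$ for the span of the eigenvectors belonging to $s_1,\dots,s_j$. Norms are 2-norms, and $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values.

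The feasible sets of (2) and (1) are the positive semidefinite parts of translates of $\mathcal L$ and $\mathcal W$. Any argument that does not use admissibility therefore has a *dual*, obtained by exchanging $(\mathcal L,X,j)$ with $(\mathcal W,S,n-j)$. Note that $\gamma_{n-j}(\mu S^{-1})=\gamma_j(S)$.

For a nonzero subspace $\mathcal M\subset\mathbb S^n$, define

$$\chi_r(\mathcal M)=\sup\{\|Z\|/\sigma_{r+1}(Z):\ Z\in\mathcal M,\ Z\ne0\}.$$

By compactness, this is finite exactly when $\mathcal M$ has no nonzero member of rank at most $r$.

**Theorem 3** *If a central path point satisfies*
$$\gamma_j(S)>n^2\max\big(\chi_j(\mathcal L),\,\chi_{n-j}(\mathcal W)\big)^2,$$
*then $r^*=j$, and (1) and (2) have unique solutions.*

PROOF. Let $X=\mu S^{-1}$ and $U=U_j(S)$, and let $(X^*,S^*)$ be any optimal pair. By (3), $\langle X^*,S\rangle\le n\mu$. Thus $X^{-1/2}X^*X^{-1/2}$ is positive semidefinite with trace at most $n$.

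It follows that $Z=X-X^*\in\mathcal L$ has the form $X^{1/2}YX^{1/2}$ with $\|Y\|\le n$. Since $ZP_U$ has rank at most $j$,

$$\sigma_{j+1}(Z)\le\|ZP_{U^\perp}\|\le n\mu/\sqrt{s_1s_{j+1}} .$$

If $\operatorname{rank}X^*<j$, then $X^*$ annihilates a unit vector of $U$, so $\|Z\|\ge\mu/s_j$. This gives
$$n^2\chi_j(\mathcal L)^2\ge s_1s_{j+1}/s_j^2\ge\gamma_j(S),$$
a contradiction.

So $\operatorname{rank}X^*\ge j$, and dually $\operatorname{rank}S^*\ge n-j$. Both are equalities because $X^*S^*=0$. Two solutions of (2) differ by a member of $\mathcal L$ with range in $\ker S^*$. This difference has rank at most $j$, so it is zero. Uniqueness for (1) is dual. ∎

The next lemma produces misleading gaps. It does not assume admissibility.

**Lemma 5** *Let $U'\subsetneq U$ with $\dim U=j<n$, and put $V=U^\perp$. Suppose that*

1. *there are $X',X_0\succeq0$, with ranges $U'$ and $U$, such that $X_0-X'\in\mathcal L$;*
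2. *$U'$ is independent;*
3. *some $Z_0\in\mathcal L$ is positive definite on $V$.*

*Put $S'=P_V+\epsilon(P_U-P_{U'})$, $\mathbf b=\mathcal AX'$ and $C=-S'$. For small $\epsilon>0$, both problems are strictly feasible, $(X',S')$ is a strictly complementary optimal pair, and $r^*=\dim U'$. At $\mu=\epsilon$, the central path point has $j$ slack eigenvalues of order $\epsilon$ and $n-j$ of order one. In particular, $\gamma_j(S)\to\infty$ as $\epsilon\to0$.*

PROOF. Since $U'$ is independent, some $W_0\in\mathcal W$ is positive definite on $U'$. After scaling $W_0$ down, a Schur complement shows that $P_U-P_{U'}+W_0$ is positive definite on $U$. Put

$$\hat X=X_0+\epsilon Z_0,\qquad\hat S=S'+\epsilon W_0,\qquad T=\epsilon P_U+P_V .$$

As $\epsilon\to0$, in block form with respect to $U\oplus V$,

$$\epsilon^{-1}T^{1/2}\hat XT^{1/2}\to\mathrm{diag}\big(X_0|_U,\ Z_0|_V\big),$$
$$T^{-1/2}\hat ST^{-1/2}\to\mathrm{diag}\big((P_U-P_{U'}+W_0)|_U,\ I\big).$$

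Both limits are positive definite. So $(\hat X,\hat S)$ is strictly feasible for small $\epsilon$. Moreover, $\hat X$ and $\hat S$ lie between constant multiples of $\epsilon T^{-1}$ and of $T$, respectively.

The pair $(X',S')$ is feasible and $\ker S'=U'$. This proves the statements about optimality.

At $\mu=\epsilon$, identity (3) reads

$$\langle\hat X,S\rangle+\epsilon\langle S^{-1},\hat S\rangle=n\epsilon+\langle\hat X,\hat S\rangle=O(\epsilon).$$

Hence $T^{-1}S$ and $S^{-1}T$ have bounded traces. It follows that $K^{-1}T\preceq S\preceq KT$, with $K$ independent of $\epsilon$. ∎

**Theorem 4** *Position $j$ is decisive for an admissible operator if and only if $\mathcal L$ has no nonzero member of rank at most $j$ and $\mathcal W$ has no nonzero member of rank at most $n-j$.*

PROOF. Sufficiency is Theorem 3.

Suppose that $\mathcal L$ has a nonzero member of rank at most $j$. Choose $U$ of dimension $j$ containing its range, so that $U$ is not independent. Let $X_0=P_U$. Among the positive semidefinite members of $(X_0+\mathcal L)\cap\mathbb S(U)$, let $X'$ have least rank.

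The range $U'$ of $X'$ is independent. Otherwise we could move from $X'$ along a line with direction in $\mathcal L\cap\mathbb S(U')$ until the rank dropped. In particular, $U'\ne U$. Admissibility supplies $Z_0$, and Lemma 5 gives arbitrarily large gaps with $r^*<j$.

Suppose instead that $\mathcal L$ has no such member, but that a nonzero member of $\mathcal W$ has its range in a subspace $V$ of dimension $n-j$. Then $V^\perp$ is independent, so some member of $\mathcal W$ is positive definite on $V^\perp$. This is the dual of hypothesis 3 in Lemma 5. The dual of the preceding construction gives arbitrarily large gaps, with a strictly complementary optimal pair whose slack has rank less than $n-j$. Thus $r^*>j$. ∎

**Theorem 5** *Let $n\ge9$. If position $j$ is decisive for an admissible operator, then (4) holds. Conversely, position $n-1$ is decisive for every admissible operator with $m=N-1$. For $(n,m)=(16,9)$ there is an admissible operator for which position 1 is decisive, with $g=240^2$.*

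PROOF. Let $j$ be decisive. By Theorem 4,

$$M(n,j)\le m\le D(n,j),\qquad M(n,n-j)\le N-m\le D(n,n-j).$$

Lemma 3, applied to the smaller of $j$ and $n-j$, leaves only $j=1$ and $j=n-1$.

Suppose $j=n-1$, and take $Z_0\succ0$ in $\mathcal L$. For each $Z\in\mathcal L$, some matrix $Z-\lambda Z_0$ is singular, and hence zero. So $\dim\mathcal L=1$.

Suppose $j=1$. Then the nonzero members of $\mathcal W$ are nonsingular, and $\mathcal L$ has no member of rank one. If $m=1$, admissibility makes the generator $W$ of $\mathcal W$ indefinite. A nonzero $\mathbf v$ with $\mathbf v^TW\mathbf v=0$ then gives $\mathbf v\mathbf v^T\in\mathcal L$, which is impossible. So $m\ge2$, and Lemma 4 gives $(n,m)=(16,9)$.

For the converse, let $\mathcal L$ be spanned by a positive definite matrix. Then $\mathcal W$ has no member of rank one, and Theorem 4 applies with $j=n-1$.

Finally, identify $\mathbb R^8$ with the octonions, and let $L_{\mathbf w}$ be the matrix of left multiplication by $\mathbf w$. Define

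$$\mathcal A^*(\eta,\mathbf w)=\begin{pmatrix}\eta I&L_{\mathbf w}\\L_{\mathbf w}^T&-\eta I\end{pmatrix},\qquad(\eta,\mathbf w)\in\mathbb R\times\mathbb R^8. \tag{8}$$

These matrices have trace zero, so $I\in\mathcal L$ and $\mathcal A$ is admissible. The octonion norm is multiplicative, so the square of (8) is $(\eta^2+\|\mathbf w\|^2)I$. Thus $\chi_{15}(\mathcal W)=1$.

For $\mathbf z=(\mathbf u,\mathbf v)$, the quadratic form of (8) is
$$\eta(\|\mathbf u\|^2-\|\mathbf v\|^2)+2\mathbf u^TL_{\mathbf w}\mathbf v.$$
The map $\mathbf w\mapsto L_{\mathbf w}\mathbf v$ is $\|\mathbf v\|$ times an orthogonal map. Therefore

$$\|\mathcal A(\mathbf z\mathbf z^T)\|^2=(\|\mathbf u\|^2-\|\mathbf v\|^2)^2+4\|\mathbf u\|^2\|\mathbf v\|^2=\|\mathbf z\|^4 .$$

Applying $\mathcal A$ to a spectral decomposition of $Z\in\mathcal L$ now gives $\sigma_1(Z)\le\sigma_2(Z)+\dots+\sigma_{16}(Z)$. Hence $\chi_1(\mathcal L)\le15$, and Theorem 3 gives the threshold $(16\cdot15)^2$. ∎

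It remains to ask whether the test can be saved by requiring $U_j(S)$ to be basic, as in [17]. A subspace $U$ is basic exactly when $\mathcal A$ is injective on $\mathbb S(U)$ and maps $\mathbb S(U^\perp)^\perp$ onto $\mathbb R^m$. For $\dim U=j$ this requires the inequalities of [3, 14]:

$$\binom{j+1}2\le m,\qquad\binom{n-j+1}2\le N-m. \tag{9}$$

When (9) holds, a given $U$ is basic for almost every $\mathcal A$. If $\mathcal A$ has one basic subspace of dimension $j$, then such subspaces form a dense open subset of the Grassmannian, since their complement is a proper algebraic subset.

The sets of operators considered below are defined by first-order conditions and so are semialgebraic. A semialgebraic set that is dense in the open set of admissible operators has full measure there. It will therefore suffice to prove density.

**Theorem 6** *Let $n\ge9$, and suppose that (9) holds and (4) does not. For almost every admissible $\mathcal A$ the following holds. For every $g$, there are data and a central path point such that $\gamma_j(S)>g$, the subspace $U_j(S)$ is basic, and $r^*\ne j$.*

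PROOF. Fix an admissible $\mathcal A$ that has a basic subspace of dimension $j$. By Theorem 5, there are central path slacks $S_k$, each belonging to data with $r^*\ne j$, such that $\gamma_j(S_k)\to\infty$.

For $\|R-I\|<1/2$, define $\mathcal A_R(X)=\mathcal A(RXR^T)$. The substitution $S\mapsto R^TSR$ carries problems for $\mathcal A$ to problems for $\mathcal A_R$, preserving central paths and optimal ranks. It changes each eigenvalue by a bounded factor, so $\gamma_j(R^TS_kR)\to\infty$ uniformly in $R$. After discarding finitely many $k$, we may assume that these values all exceed 1.

A subspace $U$ is basic for $\mathcal A_R$ exactly when $RU$ is basic for $\mathcal A$. Let $\Omega_k$ be the open set of those $R$ for which $R\,U_j(R^TS_kR)$ is basic for $\mathcal A$.

Replacing $R$ by $\Gamma R$, where $\Gamma^TS_k\Gamma=S_k$, leaves $R^TS_kR$ unchanged and moves this subspace by $\Gamma$. These matrices $\Gamma$ form a conjugate of the orthogonal group. Those near $I$ therefore carry the subspace onto all nearby subspaces. Hence $\Omega_k$ is dense.

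By Baire's theorem, $\bigcap_k\Omega_k$ contains matrices $R$ arbitrarily close to $I$. For each of them $\mathcal A_R$ has the stated property, which proves density. ∎

Away from the two ends of the range (9), the failure also persists under perturbation of the data.

**Theorem 7** *Let $n\ge9$, and suppose that $j-1$ and $j+1$ both satisfy (9). For almost every admissible $\mathcal A$, the following holds for at least one $r\in\{j-1,j+1\}$. For every $g$, there is a nonempty open set of data for which $r^*=r$ and some central path point has $\gamma_j(S)>g$ with $U_j(S)$ basic.*

*It holds for both values of $r$ if, in addition,*

$$n-\sqrt{2(N-m)}+\lambda\ \le\ j\ \le\ \sqrt{2m}-\lambda,\qquad\lambda=\tfrac12\log_2n+4. \tag{10}$$

PROOF. Let $\mathcal B_-$ be the set of operators for which there are a subspace $U$ of dimension $j$, a matrix $Z\in\mathcal L\cap\mathbb S(U)$ and a vector $\mathbf p\in U$ such that $\mathbf p^TZ\mathbf p>0$ and $U'=U\cap\mathbf p^\perp$ is basic. Define $\mathcal B_+$ dually.

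Suppose that $\mathcal L$ has a nonzero member $Z$ of rank at most $j$. After changing the sign of $Z$ if necessary, choose $U$ and $\mathbf p$ satisfying all of these conditions except perhaps the last. Since $\langle Z,\mathbf p\mathbf p^T\rangle\ne0$, the matrix $Z$ lies outside $\mathcal T=\mathbb S(U'^\perp)^\perp$. We can therefore perturb the restriction of $\mathcal A$ to $\mathcal T$ freely while keeping $\mathcal AZ=0$.

Since $\mathbb S(U')\subset\mathcal T$ and $j-1$ satisfies (9), an arbitrarily small perturbation makes $U'$ basic. So $\mathcal A$ lies in the closure of $\mathcal B_-$. Dually, if $\mathcal W$ has a nonzero member of rank at most $n-j$, then $\mathcal A$ lies in the closure of $\mathcal B_+$.

The hypothesis forces $2\le j\le n-2$, so Theorems 4 and 5 show that $\mathcal B_-\cup\mathcal B_+$ is dense. By (6), for $1\le q<n$,
$$2D(n,q)\le q^2+5q+8+(q+4)\log_2n<(q+\lambda)^2 .$$
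Thus (10) implies $N-m>D(n,n-j)$ and $m>D(n,j)$. In that case each of the two sets is dense.

Now let $\mathcal A\in\mathcal B_-$ have a basic subspace of dimension $j$. Take $X'=P_{U'}$ and $X_0=P_{U'}+\tau Z$, which is positive definite on $U$ for small $\tau>0$. The subspace $U\supset U'$ is spanning, so some member of $\mathcal L$ is positive definite on $U^\perp$. Lemma 5 gives data and a central path point with $\gamma_j(S)>\max(g,1)$. The optimal pair $(X',S')$ is unique because $U'$ is basic.

Under small changes of the data, a fixed strictly feasible pair can be adjusted continuously. Identity (3) then bounds the optimal pairs uniformly. By uniqueness, they tend to $(X',S')$ as the change tends to zero. Their ranks are eventually at least $j-1$ and $n-j+1$, and complementarity forces equality. So $r^*=j-1$ throughout a neighborhood of the data.

Every $\tilde S\succ0$ is the central path slack, at parameter $\mu$, for the data $(\mu\mathcal A\tilde S^{-1},\,\mathcal A^*\mathbf y-\tilde S)$. Keeping $\mathbf y$ and $\mu$ fixed, we may therefore rotate $S$ slightly so that $U_j(S)$ becomes basic, without leaving that neighborhood. By continuity of the central path point, all three properties hold on an open set of data.

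The dual argument applies to $\mathcal B_+$ and gives $r=j+1$. ∎

## 4 Remarks

Theorem 4 explains the contrast with linear programming. For a matrix in general position, the smallest supports of nonzero vectors in the nullspace and the row space have sizes $m+1$ and $n-m+1$. These sum to $n+2$. A decisive position in (1) requires the same sum for the smallest ranks in $\mathcal L$ and $\mathcal W$. For admissible operators of order $n\ge9$, that sum is reached only in the cases (4).

The test for the operator (8) is not vacuous, because $r^*$ varies with the data. For a unit vector $\mathbf y$, the matrices $I\pm\mathcal A^*\mathbf y$ form an optimal pair of rank 8 when $C=-I$ and $\mathbf b$ is chosen accordingly. The map $\mathbf z\mapsto\mathcal A(\mathbf z\mathbf z^T)$ is the Hopf map $S^{15}\to S^8$. With the complex numbers or the quaternions, the same proof makes position 1 decisive for $(n,m)=(4,3)$ and $(8,5)$.

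We have not settled the positions $2\le j\le n-2$ for $n\le8$. Nor do we treat problems in which $C$ is restricted to a block-diagonal pattern; linear programming is the extreme case of that restriction. Our negative results also leave room for thresholds that depend on $\mathbf b$ and $C$, or on how far $U_j(S)$ is from failing to be basic. In linear programming there are finitely many bases, and $\bar\chi_A$ covers them all at once.

## References

[1] J. F. Adams, P. D. Lax, and R. S. Phillips. On matrices whose real linear combinations are nonsingular. *Proceedings of the AMS*, 16:318–322, 1965. Correction, 17:945–947, 1966.

[2] A. Agrachev and A. Lerario. Systems of quadratic inequalities. *Proceedings of the London Mathematical Society*, 105:622–660, 2012.

[3] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton. Complementarity and nondegeneracy in semidefinite programming. *Mathematical Programming*, 77:111–128, 1997.

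[4] M. F. Atiyah and R. Bott. The moment map and equivariant cohomology. *Topology*, 23:1–28, 1984.

[5] M. F. Atiyah and F. Hirzebruch. Riemann–Roch theorems for differentiable manifolds. *Bulletin of the AMS*, 65:276–281, 1959.

[6] M. F. Atiyah and F. Hirzebruch. Quelques théorèmes de non-plongement pour les variétés différentiables. *Bulletin de la Société Mathématique de France*, 87:383–396, 1959.

[7] A. Causin and G. P. Pirola. A note on spaces of symmetric matrices. arXiv:math/0702270, 2007.

[8] D. Falikman, S. Friedland, and R. Loewy. On spaces of matrices containing a nonzero matrix of bounded rank. *Pacific Journal of Mathematics*, 207:157–176, 2002.

[9] S. Friedland and C. Krattenthaler. 2-adic valuations of certain ratios of products of factorials and applications. *Linear Algebra and its Applications*, 426:159–189, 2007.

[10] J. Harris and L. W. Tu. On symmetric and skew-symmetric determinantal varieties. *Topology*, 23:71–84, 1984.

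[11] M. Kech, P. Vrana, and M. M. Wolf. The role of topology in quantum tomography. arXiv:1503.00506, 2015.

[12] K. H. Mayer. Elliptische Differentialoperatoren und Ganzzahligkeitssätze für charakteristische Zahlen. *Topology*, 4:295–313, 1965.

[13] A. Mohammad-Nezhad and T. Terlaky. On the identification of the optimal partition for semidefinite optimization. *INFOR*, 58:225–263, 2020.

[14] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 23:339–358, 1998.

[15] S. Sremac, H. J. Woerdeman, and H. Wolkowicz. Error bounds and singularity degree in semidefinite programming. *SIAM Journal on Optimization*, 31:812–836, 2021.

[16] M. J. Todd. Semidefinite optimization. *Acta Numerica*, 10:515–560, 2001.

[17] S. A. Vavasis and Y. Ye. Identifying an optimal basis in linear programming. *Annals of Operations Research*, 62:565–572, 1996.
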